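# Unbiased Estimation of Sample Complier Average Causal Effects under Computer Assisted Balance-Improving Designs: A Sharp Compliance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balance improves precision. We show that under non-compliance it also limits how far bias can be removed. Assuming monotonicity and the exclusion restriction, we ask for an estimator of the sample complier average causal effect that is exactly unbiased in every finite population with at least a given fraction of compliers. Under complete randomization with equal arms, one exists if and only if that fraction exceeds 1/2. With a fixed number of Gaussian covariates and a large sample, no design that forces the imbalance in covariate means to vanish admits one below $2\Phi(\sqrt{2\log 2})-1\approx0.761$. This constant is sharp. Above it, Mahalanobis distance based rerandomization with equal arms and any fixed acceptance threshold admits an exactly unbiased estimator. For bounded outcomes, this estimator has the same first-order variance as regression adjustment. For other covariate distributions, under moment conditions, the threshold is one minus the breakdown point of least absolute deviations regression. Below the threshold, the smallest worst-case bias for bounded outcomes is exponentially small under rerandomization. Under blocks of size $2k$ it has exact order $n^{-k}$, at every fixed fraction of compliers in $(0,1)$.

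## 1 Introduction

A randomized experiment gives an exactly unbiased estimate of the effect of assignment, with no model for the outcomes. When some units do not comply, interest often moves to the average effect among compliers (Angrist et al., 1996). This effect is a ratio, and its usual estimators are biased.

Zhong et al. (2023) study the sample complier average causal effect (sample CACE) under complete randomization and under Mahalanobis distance based rerandomization (Morgan and Rubin, 2012). They prove that the Wald and regression adjustment estimators are consistent, construct confidence intervals, and propose a Bayesian alternative. In their simulations the choice of design matters little once covariates enter the analysis. Related design-based work gives limit theorems (Schochet, 2024), confidence sets (Aronow et al., 2024; Zhong et al., 2024), and bias reduction by post-stratification (Pashley et al., 2024). We ask when consistency can be strengthened to exact unbiasedness, and how the answer depends on the design.

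The closest published result that we know of is due to Andrews and Armstrong (2017). They construct an unbiased instrumental variables estimator when the sign of the first stage is known and the errors are normal with known covariance. In their model with one instrument, every unbiased estimator has infinite variance. Without a restriction on the first stage, unbiased estimation is impossible (Hirano and Porter, 2015). We use the randomization in place of an error distribution, and a lower bound on the number of compliers as the restriction on the first stage.

Our main result is a threshold shared by all designs that enforce balance in covariate means. For a fixed number of covariates satisfying moment conditions, exact unbiasedness is impossible in large samples below a fraction $1-\rho_F$ of compliers. Here $\rho_F<1/2$ depends only on the limiting covariate distribution $F$. Rerandomization with equal arms attains the threshold. For Gaussian covariates the threshold is 0.761, and for bounded outcomes unbiasedness above it has no first-order cost in variance. We also determine the order of the smallest possible bias under blocked designs.

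Several ingredients are borrowed. Inverse probability weighting is due to Horvitz and Thompson (1952), and its use for nonlinear functions of a finite population goes back at least to Goodman (1949). The quantity $\rho_F$ arises in the breakdown theory of least absolute deviations regression (He et al., 1990). Its Gaussian value without an intercept, 0.239, is the decoding threshold of Dwork et al. (2007). The lower bound for blocks uses the familiar fact that even and odd parity cannot be told apart from a proper subset of the bits. Our contribution is the threshold for experimental designs and its attainment without loss of precision.

Sections 2 and 3 introduce the estimand and the designs. Section 4 gives the limits on bias, and Section 5 constructs the unbiased regression adjustment estimator. Section 6 considers a job training experiment, and Section 7 discusses what remains open. Proofs are in the Appendix.

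## 2 Sample Complier Average Causal Effect

There are $n$ units. Unit $i$ has covariates $x_i\in\mathbb R^K$ and assignment $Z_i\in\{0,1\}$, and we write $\sigma_i=2Z_i-1$. It takes treatment $W_i(z)\in\{0,1\}$ if assigned to $z$, and has outcome $Y_i(w)$ if it takes treatment $w$. This notation incorporates the absence of interference and the exclusion restriction. We observe $W_i^{obs}=W_i(Z_i)$ and $Y_i^{obs}=Y_i(W_i^{obs})$. Only $Z$ is random.

We assume monotonicity, $W_i(1)\ge W_i(0)$. Each unit is then a complier, an always-taker or a never-taker. Let $n_{co}\ge1$ be the number of compliers, $p=n_{co}/n$ their fraction, and $D=n-n_{co}$ the number of non-compliers. The sample CACE is

$$\tau=\frac1{n_{co}}\sum_{i:\,W_i(1)>W_i(0)}\{Y_i(1)-Y_i(0)\}.$$

Let $\mathcal P_m$ be the class of finite populations with $n_{co}\ge m$ and all $|Y_i(w)|\le1$. An estimator $T$ is any real function of the covariates, the assignments and the observed data. This includes Bayesian point estimates. For a given design, the smallest worst-case bias is

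$$b(m)=\inf_T\sup_{\mathcal P_m}|E(T)-\tau|.$$

## 3 Complete Randomization and Computer Assisted Designs

A design is a distribution of $Z$ that may depend on the covariates. For a set $S$ of units and a pattern $z\in\{0,1\}^S$, let

$$\pi(S,z)=\Pr(Z_S=z),\qquad \pi_r=\min_{|S|=r,\ z}\pi(S,z).$$

The *strength* $s$ of the design is the largest $r$ with $\pi_r>0$. Any $s$ units can thus receive any pattern of assignments. The term comes from covering arrays. Complete randomization (CRE) with arms of sizes $n_1$ and $n_0$ has $s=\min(n_1,n_0)$.

We standardize the covariates to have finite population mean zero and covariance matrix $I_K$, and put $v_i=(1,x_i^\top)^\top$. Rerandomization (ReM) will always have $n$ even and equal arms. It is uniform on the assignments with

$$\sum_i\sigma_i=0,\qquad M=\frac1n\Big\|\sum_i\sigma_ix_i\Big\|^2\le a,$$

where $M$ is the Mahalanobis distance. The case $a=\infty$ is CRE with equal arms.

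For any design and any target treated fraction $f\in(0,1)$, define the imbalance

$$\Delta=\Big\|\frac1n\sum_i(Z_i-f)v_i\Big\|.$$

Under ReM with $f=1/2$, we have $\Delta^2=M/(4n)$.

**Condition 1.** As $n\to\infty$ with $K$ fixed, (i) the empirical distribution of the standardized $x_i$ converges weakly to a distribution $F$; (ii) $n^{-1}\sum_i\|x_i\|^4$ is bounded; (iii) $\max_i\|x_i\|\le\log n$ for large $n$.

Independent draws from a nondegenerate normal distribution, as in the simulations of Zhong et al. (2023), satisfy Condition 1 almost surely with $F=N(0,I_K)$.

Let $V=(1,x^\top)^\top$ with $x\sim F$. For $u\in\mathbb R^{K+1}$, the contribution to $E|u^\top V|$ from the fraction $\rho$ of largest values of $|u^\top V|$ is

$$G_u(\rho)=\inf_{t\ge0}\{t\rho+E(|u^\top V|-t)_+\}.$$

Define $L$ and $\rho_F$ by

$$L(\rho)=\max_{\|u\|=1}\frac{G_u(\rho)}{G_u(1)},\qquad L(\rho_F)=\frac12.\tag{1}$$

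In words, $\rho_F$ is the smallest fraction of units that can carry half of the total absolute value of an affine function of the covariates. Lemma A1 shows that $\rho_F$ is well defined and lies in $(0,1/2)$.

## 4 Limits on the Bias of Estimators of Sample CACE

### 4.1 Properties under a General Design

Write $(n)_r=n(n-1)\cdots(n-r+1)$. A unit-level statistic $h_i=h_i(Z_i)$ is a function of the data observed on unit $i$. For such statistics $h^1,\dots,h^r$, define

$$\langle h^1,\dots,h^r\rangle=\frac1{(n)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\frac{h^1_{i_1}\cdots h^r_{i_r}}{2^r\,\pi(S,Z_S)},\qquad S=\{i_1,\dots,i_r\}.$$

If $r\le s$, summing over the patterns on $S$ gives

$$E\langle h^1,\dots,h^r\rangle=\frac1{(n)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{j=1}^r\frac{h^j_{i_j}(0)+h^j_{i_j}(1)}2.\tag{2}$$

Let $y_i=2\sigma_iY_i^{obs}$ and $d_i=2I(W_i^{obs}\ne Z_i)$, and let $d^{[r]}$ stand for $r$ copies of $d$. Put

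$$T_r=\langle y,d^{[r]}\rangle,\qquad \widehat\tau_t=\sum_{r=0}^{t-1}T_r,\qquad q_r=\frac{(D)_r}{(n)_r}\le(1-p)^r.$$

To interpret these, list the units in random order. Then $\tau$ is the expected effect of the first complier on the list, and $T_r$ estimates the contribution from lists that begin with exactly $r$ non-compliers.

**Theorem 1.** Consider any design and any $1\le m\le n$.

(i) For $1\le t\le s$, $E(\widehat\tau_t)=\tau(1-q_t)$.

(ii) For $1\le r\le n-m+1$ and every estimator $T$,

$$\sup_{\mathcal P_m}|E(T)-\tau|+\sqrt{\pi_r}\,\sup_{\mathcal P_m}\sqrt{E(T^2)}\ \ge\ \frac{4^{-n}}n,$$

where the second term is omitted if $\pi_r=0$.

Consequently, an estimator that is unbiased on $\mathcal P_m$ exists if and only if $n-m<s$.

Under CRE the criterion reads $m>\max(n_1,n_0)$. With equal arms, a strict majority of compliers is necessary and sufficient.

### 4.2 Properties under Balance-Improving Designs

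The next theorem shows how much further the requirement rises when covariates are balanced.

**Theorem 2.** Assume Condition 1. Fix $p_0\in(0,1)$ and let $m=\lceil p_0n\rceil$.

(i) If $p_0<1-\rho_F$, there is a $\delta>0$ such that, for all large $n$, every design, every $f$ and every estimator $T$,

$$\sup_{\mathcal P_m}|E(T)-\tau|+\sqrt{\Pr(\Delta>\delta)}\,\sup_{\mathcal P_m}\sqrt{E(T^2)}\ \ge\ \frac{4^{-n}}n.$$

The second term is omitted if the probability is zero. In particular, no design that guarantees $\Delta\le\delta$ admits an estimator that is unbiased on $\mathcal P_m$.

(ii) Under ReM with $4(K+1)^2(\log n)^2/n\le a=o(n)$, we have $s/n\to\rho_F$. Hence, if $p_0>1-\rho_F$, then $\widehat\tau_s$ is unbiased on $\mathcal P_m$ for all large $n$.

(iii) If $F=N(0,I_K)$, then for every $K\ge1$,

$$\rho_F=2\Phi\big(-\sqrt{2\log2}\big)=0.23903\ldots$$

Part (i) does not depend on the algorithm that finds the assignment. It covers optimized allocations (Bertsimas et al., 2015) and greedy pair switching (Krieger et al., 2019) whenever they guarantee small imbalance. It also allows unequal arms. By part (ii), no design with vanishing imbalance has a lower threshold than ReM.

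The threshold does not depend on the acceptance probability. With Gaussian covariates, discarding only the worst one percent of assignments moves it from 0.5 to 0.761. Keeping only the best one percent moves it no further.

Part (i) also applies to designs that make imbalance very unlikely without forbidding it. For example, the Gram–Schmidt walk design, run on the $v_i$ with a fixed balance parameter, has a sub-Gaussian bound giving $\Pr(\Delta>\delta)\le C\exp\{-cn^2/(\log n)^2\}$ (Harshaw et al., 2024). Below the threshold, any unbiased estimator under that design has a worst-case variance that grows faster than every exponential in $n$.

For ReM as in part (ii) and $p_0<1-\rho_F$, Theorems 1 and 2 give, for large $n$,

$$4^{-n}/n\le b(m)\le2(1-p_0)^s.$$

Thus $-\log b(m)$ has exact order $n$.

### 4.3 Properties under Blocked Designs

Local balance leaves a much larger bias than balance in means.

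**Theorem 3.** Fix $k\ge1$ and $p_0\in(0,1)$, and let $m=\lceil p_0n\rceil$. Partition the units into blocks of size $2k$, and assign $k$ units in each block to treatment at random, independently across blocks. There are constants $c,C>0$, depending only on $k$ and $p_0$, such that for all large $n$,

$$cn^{-k}\le b(m)\le Cn^{-k}.$$

The lower bound holds for every design that treats exactly $k$ units in each block.

With matched pairs, no estimator improves on the order $1/n$ that is typical of ratio estimators, even if 99% of the units are known to comply.

## 5 An Unbiased Regression Adjustment Estimator

The weights $1/\pi(S,Z_S)$ can be exponentially large, so Theorem 2 leaves open whether unbiasedness destroys precision. We now show that it need not.

Let $\ell=\lceil(\log n)^2\rceil$, and suppose $s\ge\ell+2$. This holds for large $n$ in the setting below. For covariate $j$, let $\xi^j$, $x^jY$ and $x^jW$ denote the unit-level statistics $2\sigma_ix_{ij}$, $x_{ij}Y_i^{obs}$ and $x_{ij}W_i^{obs}$. Define

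$$\widehat\tau^{U}=\widehat\tau_s-\sum_{j=1}^K\sum_{r=0}^{\ell-1}\Big\{\langle\xi^j,x^jY,d^{[r]}\rangle-(r+1)\langle\xi^j,x^jW,y,d^{[r]}\rangle\Big\}.\tag{3}$$

Because $\xi_i^j(0)+\xi_i^j(1)=0$, every added term has mean zero by (2). Hence $E(\widehat\tau^U)=\tau(1-q_s)$. The estimator requires no knowledge of $p$.

We compare it with $\widehat\tau^{adj}$, the regression adjustment estimator of Zhong et al. (2023). This is the ratio of the coefficients on $Z_i$ in the regressions of $Y_i^{obs}$ and $W_i^{obs}$ on $(1,Z_i,x_i,Z_ix_i)$.

Let $A_i(z)=Y_i(W_i(z))-\tau W_i(z)$. Let $\beta_z$ be the coefficient vector on $x_i$ in the finite population regression of $A_i(z)$ on $(1,x_i)$, and put $\beta=(\beta_0+\beta_1)/2$. Let $\widetilde\tau_A$ and $\bar\xi$ be the differences between the two arms in the means of $A_i(Z_i)$ and of $x_i$. The linear approximation to $\widehat\tau^{adj}$ is

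$$\Lambda=\tau+\frac{\widetilde\tau_A-\beta^\top\bar\xi}{p}.$$

**Theorem 4.** Assume Condition 1, $|Y_i(w)|\le1$ and $\liminf p>0$. Consider ReM with a fixed $a\in(0,\infty]$.

(i) $\sqrt n\,E|\widehat\tau^U-\Lambda|\to0$, and $\widehat\tau^U-\widehat\tau^{adj}=o_p(n^{-1/2})$.

(ii) Suppose that $a<\infty$, $F=N(0,I_K)$ and $\liminf p>1-\rho_F$, or that $a=\infty$ and $\liminf p>1/2$. Then $E(\widehat\tau^U)=\tau$ for all large $n$, and

$$n\,E(\widehat\tau^U-\Lambda)^2\to0.$$

With Gaussian covariates, the transition under ReM is therefore complete. Below 0.761 there is no unbiased estimator of any variance. Above it there is one with the first-order variance of regression adjustment.

## 6 Application to a Job Training Experiment with Non-compliance

When there are no always-takers, only units assigned to treatment can deviate. Fewer patterns are then needed, and the estimator has a closed form.

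Let $n_{11}$ be the number of units that are assigned to treatment and take it, and let $\bar Y_{11}$ be their mean outcome. Let $\bar Y_{10}$ be the mean for those who are assigned to treatment and refuse it, and $\bar Y_0$ the mean for the control arm.

**Proposition 1.** Suppose that there are no always-takers. Under CRE with $n_0,n_1\ge1$ and $n_{co}>n_0$, the estimator

$$\bar Y_{11}-\bar Y_0+\frac{n_1-n_{11}}{n_{11}+1}\,(\bar Y_{10}-\bar Y_0)\tag{4}$$

is unbiased for $\tau$. The last term is zero if nobody refuses.

The Wald estimator is (4) with $n_{11}$ in place of $n_{11}+1$. The change resembles the correction of Chapman (1951) in capture–recapture sampling.

In the JOBS II data analyzed by Zhong et al. (2023), $n_1=600$, $n_0=299$ and $n_{11}=372$. Suppose that the design is CRE and that nobody could attend the training without being selected. All 372 attendees are then compliers, so the data themselves establish $n_{co}>n_0$. Estimator (4) is therefore exactly unbiased for this finite population. The outcome ranges from 1 to 5, so (4) differs from the reported Wald estimate, 0.109, by at most $4\cdot228/(372\cdot373)<0.007$.

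## 7 Discussion

Complete randomization and rerandomization are equivalent to first order after regression adjustment. They differ in what can be estimated without bias. With Gaussian covariates, complier fractions between 0.5 and 0.761 permit exactly unbiased and equally precise estimation under the first design, and no unbiased estimation under the second.

This is not a practical argument against rerandomization, because the unavoidable bias is exponentially small. The contrast with small blocks is larger, since there the unavoidable bias is polynomial in $n$.

Three questions remain. We have not found the exact exponential rate of $b(m)$ under ReM. For finite $a$, the mean square conclusion of Theorem 4 is proved only for Gaussian $F$. Finally, (3) uses the exact pattern probabilities and the strength of the design, and we give no efficient algorithm for computing them under ReM.

## Appendix

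### A. Auxiliary Lemmas

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, on a set $S$ or on a pattern. We write $\|T\|_2=\sqrt{E(T^2)}$ for a random variable $T$.

We use the following Berry–Esseen bound (Bolthausen and Götze, 1993; Wang and Li, 2022, Theorem 1(i)). Draw a simple random sample of size $gN$ from $N$ vectors in $\mathbb R^K$ with nonsingular covariance matrix. Let $\gamma$ be the average cubed norm of the standardized vectors. For every convex set, the probability that the standardized sample sum falls in the set differs from the standard normal probability by at most $C_K\gamma/\sqrt{Ng(1-g)}$.

Let $L_n$ be the function in (1) computed from the empirical distribution, so that

$$L_n(r/n)=\max_{\|u\|=1}\ \max_{|S|=r}\frac{\sum_{i\in S}|u^\top v_i|}{\sum_i|u^\top v_i|}.$$

**Lemma A1.** Assume Condition 1.

(a) $L(\rho)=1/2$ has a unique solution, and it lies in $(0,1/2)$. Moreover, $L_n\to L$ uniformly on $[0,1]$, and $\sum_i|u^\top v_i|\ge cn$ for all unit vectors $u$ and large $n$.

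(b) Suppose that $|S|=r$ and $L_n(r/n)\le\theta/(1+\theta)$. For any signs $(\sigma_i)_{i\in S}$, there are $t_i\in[-\theta,\theta]$, $i\notin S$, such that

$$\sum_{i\in S}\sigma_iv_i+\sum_{i\notin S}t_iv_i=0.\tag{5}$$

#### Proof of Lemma A1:

(a) The fourth moment bound implies that $F$ has mean zero and covariance $I_K$. Hence $G_u(1)$ is bounded away from zero on the unit sphere. The function $G_u(\rho)$ is jointly continuous, so $L$ is continuous, and $L(0)=0$.

Each ratio $G_u(\rho)/G_u(1)$ is concave in $\rho$ and equals one at $\rho=1$. Therefore $L$ is strictly increasing while it is below one. Some $|u^\top V|$ is nonconstant, which gives $L(1/2)>1/2$.

The empirical distribution converges to $F$ in the Wasserstein distance of order one. For unit $u$, the function $(|u^\top v|-t)_+$ is 1-Lipschitz in $v$. The empirical version of $G_u(\rho)$ thus converges uniformly in $(u,\rho)$, which gives the remaining claims.

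(b) The set of sums $\sum_{i\notin S}t_iv_i$ with $|t_i|\le\theta$ is compact, convex and symmetric. Its support function is $\theta\sum_{i\notin S}|u^\top v_i|$. By assumption this is at least $\sum_{i\in S}|u^\top v_i|$, and hence at least $|u^\top\sum_{i\in S}\sigma_iv_i|$. The separating hyperplane theorem gives (5). ∎

**Lemma A2.** Assume Condition 1 and ReM with fixed $a\in(0,\infty]$. The acceptance probability is bounded away from zero. With $\varepsilon_n=n^{-2/5}$, uniformly over $|S|\le2\ell+4$ and all patterns $z$,

$$2^{|S|}\pi(S,z)=1+O(\varepsilon_n).$$

#### Proof of Lemma A2:

Under CRE, $\Pr(Z_S=z)=2^{-|S|}\{1+O(\ell^2/n)\}$. Given $Z_S=z$, the other treated units form a simple random sample with sampling fraction $1/2+O(\ell/n)$. Conditionally, $n^{-1/2}\sum_i\sigma_ix_i$ has mean $O(\ell\log n/\sqrt n)$ and covariance matrix $I_K+O(\ell\log^2n/n)$. The Berry–Esseen bound gives

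$$\Pr\nolimits_{CRE}(M\le a\mid Z_S=z)=\Pr(\chi_K^2\le a)+O(\log^3n/\sqrt n).$$

This also holds for empty $S$. Bayes' rule completes the proof. ∎

**Lemma A3.** Assume Condition 1 and ReM with fixed $a\in(0,\infty)$. Fix $\theta_0\in(0,1)$ and $C_0<\infty$. Uniformly over $r\ge\ell$ and $\theta\le\theta_0$ satisfying $L_n(r/n)\le\theta/(1+\theta)$ and $n\theta^2\le C_0r$,

$$\log(1/\pi_r)\le\{r+(n-r)\theta^2\}\log2+o(r).$$

#### Proof of Lemma A3:

Fix $S$ of size $r$ and signs on $S$, and take the $t_i$ from (5). Let $Q$ draw the remaining signs independently with means $t_i$. Let $\mathcal A$ be the event that the completed assignment is acceptable under ReM. We first show that

$$Q(\mathcal A)\ge c/\sqrt n.\tag{6}$$

Generate $Q$ in two stages. Each unit outside $S$ is independently declared *free* with probability $1-\theta_0$. A free unit receives a fair sign. Every other unit outside $S$ receives a sign with mean $t_i/\theta_0$. Let $\Gamma$ be the set of free units, and put $R=\sum_{i\notin\Gamma}\sigma_iv_i$. By (5), $E(R)=0$, and $E\|R\|^2=O(n)$.

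Since $L_n(r/n)\le1/2$, we have $\sum_{i\notin S}|u^\top v_i|\ge cn$ for all unit $u$. By the Cauchy–Schwarz inequality, the eigenvalues of $\sum_{i\notin S}v_iv_i^\top$ lie in $[cn,Cn]$. Chebyshev's inequality and the fourth moment bound now show that, with probability at least $1/2$, both of the following hold:

- $\|R\|\le C\sqrt n$;
- the eigenvalues of $\sum_{i\in\Gamma}v_iv_i^\top$ lie in $[cn,Cn]$.

Condition on such a first stage. Then $|\Gamma|\ge cn$. The covariates in $\Gamma$ have bounded mean, bounded third moments, and a covariance matrix with eigenvalues bounded above and below.

The free signs must sum to minus the first coordinate of $R$. This number is $O(\sqrt n)$, and it has the parity of $|\Gamma|$ because $n$ is even. By Stirling's formula, the event has probability at least $c/\sqrt n$. Given this event, the treated free units form a simple random sample with fraction $1/2+O(n^{-1/2})$. The vector $n^{-1/2}\sum_i\sigma_ix_i$ then has bounded mean and a covariance matrix with eigenvalues bounded above and below. By the Berry–Esseen bound, it lies in the ball of radius $\sqrt a$ with probability at least $c$. This proves (6).

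Let $P_0$ give fair independent signs outside $S$. The log likelihood ratio of $Q$ to $P_0$ is $\Psi=\sum_{i\notin S}\log(1+\sigma_it_i)$, and

$$E_Q\Psi=\sum_{i\notin S}\sum_{j\ge1}\frac{t_i^{2j}}{2j(2j-1)}\le(n-r)\theta^2\log2.$$

Each summand of $\Psi$ has range at most $C\theta$. Hoeffding's inequality gives $\Psi\le E_Q\Psi+C\sqrt{r\log n}$ with $Q$-probability at least $1-1/n$. Together with (6), this yields

$$P_0(\mathcal A)\ge\Big(\frac c{\sqrt n}-\frac1n\Big)\exp\big\{-(n-r)\theta^2\log2-C\sqrt{r\log n}\big\}.$$

There are at most $2^n$ acceptable assignments, so $\pi(S,z)\ge2^{-r}P_0(\mathcal A)$. Finally, $\log n$ and $\sqrt{r\log n}$ are $o(r)$ for $r\ge\ell$. ∎

### B. Proofs of Theorems and Propositions

#### Proof of Theorem 1:

(i) The average of $y_i(0)$ and $y_i(1)$ is $Y_i(1)-Y_i(0)$ for a complier and zero otherwise. The average of $d_i(0)$ and $d_i(1)$ is the indicator of being a non-complier. By (2),

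$$E(T_r)=\frac{n_{co}\,\tau\,(D)_r}{(n)_{r+1}}=\tau(q_r-q_{r+1}).$$

Summing over $r<t$ proves (i).

(ii) Choose $S$ of size $r$ and a pattern $z^*$ with $\pi(S,z^*)=\pi_r$, and fix $i_0\in S$. We define $2^r$ populations, indexed by $\epsilon\in\{-1,1\}$ and $e\in\{0,1\}^{S\setminus\{i_0\}}$. All potential outcomes are zero except one.

- Outside $S$ there are $m-1$ compliers, and the other units are never-takers.
- Unit $i_0$ is a complier with $Y_{i_0}(z^*_{i_0})=\epsilon(2z^*_{i_0}-1)$. Its effect is $\epsilon$.
- Any other unit $j\in S$ is a complier if $e_j=1$. If $e_j=0$, it is a never-taker when $z_j^*=1$ and an always-taker when $z_j^*=0$.

Each population belongs to $\mathcal P_m$ and has $\tau=\epsilon/(m+|e|)$, where $|e|=\sum_je_j$.

If $Z_{i_0}\ne z^*_{i_0}$, the data do not depend on $\epsilon$. If $Z_j\ne z_j^*$ for another $j\in S$, they do not depend on $e_j$. Thus $\sum_{\epsilon,e}\epsilon(-1)^{|e|}T$ vanishes unless $Z_S=z^*$. By the Cauchy–Schwarz inequality, its expectation has absolute value at most $2^r\sqrt{\pi_r}\max_{\epsilon,e}\|T\|_2$. On the other hand,

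$$\sum_{\epsilon,e}\epsilon(-1)^{|e|}\tau=2\int_0^1t^{m-1}(1-t)^{r-1}\,dt=\frac{2}{m\binom{m+r-1}{r-1}}\ge\frac{2}{n2^n}.$$

Subtracting and dividing by $2^r$ proves (ii).

If $n-m<s$, then $q_s=0$ on $\mathcal P_m$, so $\widehat\tau_s$ is unbiased. Otherwise, apply (ii) with $r=s+1$. ∎

#### Proof of Theorem 2:

(i) Fix $\rho\in(\rho_F,1-p_0)$ and let $r=\lceil\rho n\rceil$, so that $r\le n-m+1$. By Lemma A1, there is an $\eta>0$ with the following property for large $n$. Some unit vector $u$ and some set $S$ of size $r$ satisfy

$$\sum_{i\in S}|w_i|\ge(1/2+\eta)B,\qquad\text{where } w_i=u^\top v_i,\quad B=\sum_i|w_i|\ge cn.$$

Write $w^+$ and $w^-$ for positive and negative parts, and put $B_f=\sum_i\{fw_i^++(1-f)w_i^-\}$. Replacing $u$ by $-u$ changes $B_f$ to $B-B_f$, so we may assume $B_f\le B/2$. For every assignment,

$$\sum_i(Z_i-f)w_i=-B_f+\sum_{i:\ Z_i=I(w_i>0)}|w_i|.$$

If $Z_i=I(w_i>0)$ throughout $S$, the right side is at least $\eta B$, and so $\Delta\ge\eta c$. With $\delta=\eta c/2$, it follows that $\pi_r\le\Pr(\Delta>\delta)$. Theorem 1(ii) gives the result.

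(ii) Since $a=o(n)$, the largest value of $\Delta$ under ReM tends to zero. The preceding argument gives $\limsup s/n\le\rho_F$.

Conversely, fix $\rho<\rho_F$ and any signs on a set $S$ of size $\lfloor\rho n\rfloor$. For large $n$, Lemma A1 shows that (5) has a solution in $[-1,1]^{S^c}$. An extreme point of the set of solutions has at most $K+1$ coordinates in $(-1,1)$.

By the first coordinate of (5), the values $(1+t_i)/2$ at these coordinates have an integer sum. Round them to zero or one while preserving that sum. The resulting assignment has equal arms and satisfies $\|\sum_i\sigma_ix_i\|\le2(K+1)\log n$. It is therefore acceptable, and $s\ge\lfloor\rho n\rfloor$.

(iii) Let $N$ be standard normal. Every $u^\top V$ is either constant or distributed as a multiple of $N+\mu$. We show that the maximum in (1) occurs at $\mu=0$. A constant gives the ratio $\rho$, which is the smallest possible.

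For $\mu\ne0$, choose $\lambda>0$ with $\lambda E|N|=E|N+\mu|$. At $t>0$, the log ratio of the densities of $|N+\mu|$ and $\lambda|N|$ is

$$\text{constant}+\log\cosh(\mu t)-(1-\lambda^{-2})t^2/2.$$

This is concave in $t^2$, because $\tanh(|\mu|t)/t$ is decreasing. The set on which the first density is larger is therefore an interval. Equality of the means forces both of its endpoints to lie in $(0,\infty)$.

Subtract from a convex function $\psi$ the affine function that agrees with it at these endpoints. The difference is nonpositive inside the interval and nonnegative outside it. Hence $E\psi(|N+\mu|)\le E\psi(\lambda|N|)$; this is the cut criterion of Karlin and Novikoff (1963). Taking $\psi=(\,\cdot-t)_+$ in the definition of $G_u$ proves the claim.

Evaluating the ratio at $\mu=0$ gives

$$L(\rho)=e^{-\nu^2/2},\qquad\text{where }2\Phi(-\nu)=\rho.\tag{7}$$

This equals $1/2$ at $\nu=\sqrt{2\log2}$. ∎

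#### Proof of Theorem 3:

*Lower bound.* Choose $J=\min\{n/(2k),\lfloor(n-m)/(k+1)\rfloor\}$ blocks, so that $J\ge cn$. Designate $k+1$ units in each of them. Among the undesignated units, let $m$ be compliers with $Y_i(0)=0$ and $Y_i(1)=1$, and let the rest be never-takers with zero outcomes.

Each designated unit has zero outcomes and is either a complier or a never-taker. Under the prior $+$, the complier indicators in each chosen block are uniform on the vectors of even parity. Under the prior $-$, they are uniform on the vectors of odd parity. Blocks are independent.

The type of a designated unit is visible only if it is assigned to treatment. At most $k$ of the indicators in a block are therefore seen. Under both priors these are independent fair bits, so the data have the same distribution.

If $N$ designated units are compliers, then $\tau=m/(m+N)$. The generating function of the count in one block is

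$$g_\pm(t)=\Big(\frac{1+t}2\Big)^{k+1}\pm\Big(\frac{1-t}2\Big)^{k+1}.$$

Keep the linear term in the binomial expansion of $g_+^J-g_-^J$, and use $(1+t)/2\ge t$. This gives

$$E_+\tau-E_-\tau=m\int_0^1t^{m-1}(g_+^J-g_-^J)\,dt\ \ge\ 2^{-k}mJ\int_0^1t^{n-1}(1-t)^{k+1}\,dt\ \ge\ cn^{-k}.$$

Every estimator has the same average expectation under the two priors. Its worst-case bias is thus at least half of this difference.

*Upper bound.* Use $\sum_{r<n}T_r$, retaining only tuples with at most $k$ units in every block. All patterns on a retained tuple are possible, so its contribution to the mean is as in (2). Over all tuples, the terms on the right of (2) add up to $\tau(1-q_n)=\tau$.

The absolute bias is therefore at most $2\sum_r\alpha_r$. Here $\alpha_r$ is the probability that a random tuple of $r+1$ distinct units has $k+1$ units in one block and has non-compliers in its last $r$ positions. A union bound over the $k+1$ positions gives, for large $n$,

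$$\alpha_r\le\binom{r+1}{k+1}\Big(\frac{2k}n\Big)^k(1-p_0/2)^{(r-k-1)_+}.$$

The sum over $r$ is $O(n^{-k})$. ∎

#### Proof of Theorem 4:

Write $\widehat\tau^U=H+\sum_{\ell\le r<s}T_r$, where $H$ is (3) with $\widehat\tau_\ell$ in place of $\widehat\tau_s$. Let $H_0$ be $H$ with every denominator $2^{|S|}\pi(S,Z_S)$ replaced by one. We use $\langle\cdot\rangle_0$ for brackets modified in this way.

**Step 1: $\|H_0-\Lambda\|_2=o(n^{-1/2})$.**

For a unit-level statistic $h$, let $\bar h$ be its observed average. Let $h^\circ$ be the average of $\{h_i(0)+h_i(1)\}/2$. Then $y^\circ=p\tau$, $d^\circ=1-p$ and $\xi^\circ=0$. Also,

$$(xY)^\circ-\tau(xW)^\circ=\beta+O(1/n).$$

Put $\widehat p=1-\bar d$, which is the difference between the arms in treatment uptake. Then $\widetilde\tau_A=\bar y-\tau\widehat p$.

Let $\mathcal E$ be the event that $|\bar h-h^\circ|\le\log^3n/\sqrt n$ for each of the finitely many statistics used in (3). These statistics are bounded by $2\log n$. Hoeffding's (1963) inequality for sampling without replacement, with the acceptance bound in Lemma A2, gives $\Pr(\mathcal E^c)\le C\exp(-c\log^4n)$. Since $|H_0|+|\Lambda|\le n2^\ell$ for large $n$, the contribution of $\mathcal E^c$ is negligible.

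On $\mathcal E$, we have $0\le\bar d\le1-p/2$. Exclude any fixed set of at most three units. The average of a product of $r<\ell$ factors $d_i$ over distinct remaining units is a ratio of falling factorials, each of whose $r$ factors is $\bar d+O(\ell/n)$. It follows that, for $j\le3$,

$$\langle h^1,\dots,h^j,d^{[r]}\rangle_0=\bar h^1\cdots\bar h^j\,\bar d^{\,r}+O(n^{-1}\log^Cn).$$

The sums $\sum_{r<\ell}\bar d^{\,r}$ and $\sum_{r<\ell}(r+1)\bar d^{\,r}$ equal $1/\widehat p$ and $1/\widehat p^{\,2}$, up to errors smaller than any power of $n$. Hence, on $\mathcal E$,

$$H_0=\frac{\bar y}{\widehat p}-\bar\xi^\top\Big(\frac{\overline{xY}}{\widehat p}-\frac{\bar y\,\overline{xW}}{\widehat p^{\,2}}\Big)+O(n^{-1}\log^Cn)=\Lambda+O(n^{-1}\log^Cn).$$

**Step 2: $\|H-H_0\|_2=o(n^{-1/2})$.**

Consider one bracket in $H$, of length $r\le\ell+2$. Its difference from the modified bracket is an average over tuples $I$ of

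$$g_I=h^1_{i_1}\cdots h^r_{i_r}\Big\{\frac1{2^r\pi(I,Z_I)}-1\Big\}.$$

Let $E_0$ denote expectation under independent fair assignments. We have $E_0d_i\le1$ and $E_0d_i^2\le2$, and at most three factors differ from $d$. With $B=C\log^3n$, Lemma A2 gives

$$E_0|g_I|\le B\varepsilon_n,\qquad E_0|g_Ig_{I'}|\le2^jB^2\varepsilon_n^2$$

when $I$ and $I'$ share $j$ units.

Disjoint tuples are independent under $E_0$. Applying Lemma A2 to $I$, to $I'$ and to their union shows that their covariance under ReM is $O(B^2\varepsilon_n^3)$. Tuples sharing $j\ge1$ units have covariance $O(2^jB^2\varepsilon_n^2)$, and they make up a fraction at most $(r^2/n)^j$ of all pairs. The variance of the average is therefore $O(B^2\varepsilon_n^3)$.

The absolute coefficients of the brackets in $H$ sum to $O(\ell^2)$. So $H-H_0$ has standard deviation $O(n^{-3/5}\log^Cn)$.

It remains to bound the mean. ReM is invariant under $Z\mapsto1-Z$, so $E(\Lambda)=\tau$. Step 1 then gives $E(H_0)=\tau+o(n^{-1/2})$. By (2), $E(H)=\tau(1-q_\ell)=\tau+o(n^{-1/2})$. This completes Step 2.

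**Step 3: proof of (i).**

A summand of $T_r$ vanishes unless its last $r$ units are non-compliers. The fraction of such tuples is $q_r$. For each of them, the summand is nonzero on at most two patterns, and there it has absolute value at most $1/\pi(S,Z_S)$. Therefore

$$E|T_r|\le2q_r,\qquad\|T_r\|_2\le q_r\sqrt{2/\pi_{r+1}}.\tag{8}$$

The first bound gives $\sum_{r\ge\ell}E|T_r|\le2(1-p)^\ell/p=o(n^{-1/2})$. With Steps 1 and 2, this proves the first claim in (i).

For the second claim, let $\widehat\beta_z$ be the coefficient vector on $x_i$ when $A_i(z)$ is regressed on $(1,x_i)$ within arm $z$. Let $\widehat p^{adj}$ be the denominator of $\widehat\tau^{adj}$. Linearity of least squares gives

$$\widehat\tau^{adj}-\tau=\{\widetilde\tau_A-(\widehat\beta_0+\widehat\beta_1)^\top\bar\xi/2\}/\widehat p^{adj}.$$

Under CRE, Chebyshev's inequality shows that $\widehat\beta_z-\beta_z$ and $\widehat p^{adj}-p$ are $o_p(1)$, and that $\widetilde\tau_A$ and $\bar\xi$ are $O_p(n^{-1/2})$. These orders carry over to ReM because the acceptance probability is bounded below. Thus $\widehat\tau^{adj}-\Lambda=o_p(n^{-1/2})$.

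**Step 4: proof of (ii).**

In both cases $D<s$ for large $n$, so $\widehat\tau^U$ is unbiased. Also, $T_r=0$ for $r>D$. It suffices to show that $\sum_{r=\ell}^D\|T_r\|_2=o(n^{-1/2})$.

Suppose first that $a=\infty$. Then $\pi_r=(n/2)_r/(n)_r$. For $r\le D<n/2$, we have $q_r\le\pi_r\le2^{-r}$ and $\pi_{r+1}\ge\pi_r/n$. By (8), $\|T_r\|_2^2\le2n2^{-r}$, which is enough.

Now suppose that $a<\infty$ and $F$ is Gaussian. Choose constants $\rho_1<\rho_2<\rho_F$ such that $D+1\le\rho_1n$ for large $n$ and $0.239<\rho_2<0.24$. We claim that, for large $n$,

$$L_n(r/n)\le\tfrac12\sqrt\kappa,\qquad\text{where }\kappa=\frac r{\rho_2n},\quad 1\le r\le\rho_1n.\tag{9}$$

For $\nu\ge1$, the normal hazard rate is less than $\nu+1/\nu\le2\nu$. Hence $e^{-\nu^2}/\Phi(-\nu)$ is decreasing on $[1,\infty)$. By (7), $L(\rho)\le\frac12\sqrt{\rho/\rho_F}$ for $\rho\le\rho_F$. Since $\rho_2<\rho_F$, uniform convergence gives (9) whenever $r/n$ is bounded away from zero. For small $r/n$, Hölder's inequality and the fourth moment bound give $L_n(r/n)\le C(r/n)^{3/4}$, which again implies (9).

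For $\ell\le r\le D+1$, take $\theta=\sqrt\kappa/(2-\sqrt\kappa)$. This is bounded away from one because $\kappa\le\rho_1/\rho_2$. The function $(2-t)^2(1+t^2)$ decreases to 2 on $[0,1]$, so $\theta^2\le\kappa(1+\kappa)/2$. Therefore $n\theta^2\le r/\rho_2$, and

$$(n-r)\theta^2\le\frac{r(1-\rho_2\kappa)(1+\kappa)}{2\rho_2}\le\frac{r\{1+(1-\rho_2)\kappa\}}{2\rho_2}.$$

Lemma A3 now yields

$$\frac1r\log\frac1{\pi_r}\le\log2+\frac{\log2}{2\rho_2}\{1+(1-\rho_2)\kappa\}+o(1).$$

Next, for $0\le j<D$,

$$\frac{D-j}{n-j}\le\rho_2\,\frac{1-j/(\rho_2n)}{1-j/n}\le\rho_2\exp\Big\{-\frac{j(1-\rho_2)}{\rho_2n}\Big\}.$$

Multiplying over $j<r-1$ gives

$$\frac2r\log q_{r-1}\le2\log\rho_2-(1-\rho_2)\kappa+O(1/r).$$

Add the two bounds and use $0.239<\rho_2<0.24$ and $\kappa\le1$. Uniformly in $r$,

$$\begin{aligned}\frac1r\log\frac{q_{r-1}^2}{\pi_r}&\le2\log\rho_2+\log2+\frac{\log2}{2\rho_2}+(1-\rho_2)\kappa\Big(\frac{\log2}{2\rho_2}-1\Big)+o(1)\\&\le-2.85+0.70+1.46+0.35+o(1).\end{aligned}$$

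This is less than $-1/3$ for large $n$. By (8), $\|T_{r-1}\|_2\le\sqrt2\,e^{-r/6}$. The required sum is $O(e^{-\ell/6})=o(n^{-1/2})$. ∎

#### Proof of Proposition 1:

Without always-takers, $d_i(0)=0$. The identity for $E(T_r)$ then needs only patterns in which the last $r$ units are assigned to treatment. Under CRE these are possible for every $r<n_1$. Hence $E(\widehat\tau_{n_1})=\tau(1-q_{n_1})$, which equals $\tau$ because $D<n_1$.

Let $N_i$ be the number of units other than $i$ that are assigned to treatment and refuse it. Substituting the pattern probabilities gives

$$T_r=\sum_{i:Z_i=1}\frac{Y_i^{obs}}{n_1}\frac{(N_i)_r}{(n_1-1)_r}-\sum_{i:Z_i=0}\frac{Y_i^{obs}}{n_0}\frac{(N_i)_r}{(n_1)_r}.$$

Since $n_{co}>n_0$, we always have $n_{11}\ge1$, and so $N_i\le n_1-1$. Now use the identity

$$\sum_{r=0}^{N}\frac{(N)_r}{(J)_r}=\frac{J+1}{J+1-N},\qquad 0\le N\le J.$$

In $\widehat\tau_{n_1}$, each unit that takes the treatment has weight $1/n_{11}$. Each unit that refuses has weight $1/(n_{11}+1)$. Each control unit has weight $-(n_1+1)/\{n_0(n_{11}+1)\}$. This is (4). ∎
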